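# Sequential Lossy Compression With Simultaneous Conditional and Joint Perception

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequentially decoded video is conditionally realistic if each frame has the law of the source frame given the earlier reconstructions. It is jointly realistic if the whole sequence has the law of the source. We study the cost of requiring both. For first-order Markov sources, we show that a jointly realistic causal reconstruction is conditionally realistic if and only if it preserves, without error, the law of the next frame given the current one. This yields a single-letter formula for the nonanticipative rate. For stationary scalar Gauss–Markov sources with correlation $\alpha\ne0$ and noise variance $\sigma^2$, we characterize the long-horizon rate exactly under mean-squared error (MSE) and conditional and joint squared Wasserstein-2 levels $P$ and $J$. Even without a distortion constraint, this rate is $\frac12\log_2\frac{|\alpha|\sigma}{2(\sqrt P+\sqrt{2J})}+o(1)$ as $P,J\to0$. For stationary vector Gauss–Markov sources with nonsingular noise and a transition matrix of rank $r\ge1$, it is $\frac r4\log_2\frac1{P+J}+O(1)$.

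## I. Introduction

A low-latency video decoder should produce plausible frames and plausible motion. The rate-distortion-perception framework [2] expresses plausibility as closeness of distributions, and for video there are several distributions that one could compare.

The perception loss function on joint distributions (PLF-JD) compares the laws of the two sequences. It enforces correct dynamics but can make early errors permanent [3]; causal estimation under this criterion was studied in [4]. The self-adaptive loss (PLF-SA) of [5] instead compares the source frame and its reconstruction, each taken jointly with the previous reconstructions. Stavrou and He [1] introduced its conditional version (PLF-CSA), defined the associated nonanticipative rate-distortion-perception function (NRDPF), and solved it for scalar Gauss–Markov sources. Noncausal coding of Gaussian processes under perception constraints is treated in [6].

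The self-adaptive criteria are meant to avoid error permanence while retaining temporal correlation [5], [7]. It is therefore natural to ask whether a conditionally realistic reconstruction can also have the dynamics of the source, and at what rate. To our knowledge, the criteria have been compared but never imposed together. For a memoryless source, perfect conditional and joint realism are the same condition, and it can be met at rate zero. With memory, each alone can still be met at rate zero, but we show that the two together can force lossless reproduction.

**Contributions.** For first-order Markov sources, we (i) characterize the reconstructions that are perfect under both criteria, and their minimum rate. For stationary scalar Gauss–Markov sources, we (ii) determine the long-horizon NRDPF at all levels of MSE, PLF-CSA and PLF-JD, with closed forms when either realism is perfect. For stationary scalar first-order autoregressions with nonzero correlation and any finite-variance noise, we (iii) show that the two perception losses bound the long-run distortion from above. This gives a sharp high-rate law in the Gaussian case. Finally, we (iv) find the pre-logarithmic factor for stationary vector Gauss–Markov sources with nonsingular noise.

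## II. Problem statement

Let $X^n=(X_0,\dots,X_n)$ be a square-integrable first-order Markov source in $\mathbb R^p$ with transition kernels $T_t(\cdot|x)=P_{X_{t+1}|X_t=x}$. A causal reproduction distribution is a product $Q=\prod_{t=0}^nQ_{\hat X_t|X^t,\hat X^{t-1}}$. Equivalently, $X_{t+1}$ has law $T_t(\cdot|X_t)$ given $(X^t,\hat X^t)$.

**Fidelity criteria.** For $D\in(0,\infty]$ and $P,J\in[0,\infty)$, we require
$$\mathbb E|X_t-\hat X_t|^2\le D,\qquad \Pi_t\triangleq\mathbb E\,W_2^2\big(P_{X_t|\hat X^{t-1}},P_{\hat X_t|\hat X^{t-1}}\big)\le P \tag{1}$$
for every $t$, and
$$\tfrac1{n+1}W_2^2(P_{X^n},P_{\hat X^n})\le J. \tag{2}$$
The constraints (1) are those of [1], and (2) is PLF-JD per frame. A perception level of at least $D$ is inactive. By measurable selection of optimal couplings,
$$\Pi_t=\min\big\{\mathbb E|U_t-\hat X_t|^2:\ (\hat X^{t-1},U_t)\overset{d}{=}(\hat X^{t-1},X_t)\big\}. \tag{3}$$

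**Information-theoretic and operational sum-rates.** Define
$$R_{[0,n]}(D,P,J)\triangleq\inf_{Q:\,(1),(2)}\frac1{n+1}\sum_{t=0}^nI(X^t;\hat X_t|\hat X^{t-1}).$$
By causality, the sum equals $I(X^n;\hat X^n)$.

**Remark 1 (Relation to one-shot coding).** Replacing each factor of $Q$ by the induced kernel $P_{\hat X_t|X_t,\hat X^{t-1}}$ preserves the law of every $(X_t,\hat X^t)$, by induction on $t$. It thus preserves (1) and (2), and it does not increase the rate. The code in [1, Theorem 1] realizes such kernels exactly, so the proof of that theorem applies unchanged. With unlimited common randomness, the least expected length per frame of a causal prefix-free code lies between $R_{[0,n]}$ and $R_{[0,n]}+\log_2(R_{[0,n]}+3.4)+2$.

## III. Perfect Realism Under Both Criteria

For $0\le t<n$, define the random probability measures $Z_t\triangleq T_t(\cdot|X_t)$ and $\hat Z_t\triangleq T_t(\cdot|\hat X_t)$. We call $Z_t$ the predictive state; it is the causal state of [8]. Set $Z_{-1}=\hat Z_{-1}=P_{X_0}$, and let $Z_n=\hat Z_n$ be constant.

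**Theorem 1 (Simultaneous perfect realism).** *A causal $Q$ with $P_{\hat X^n}=P_{X^n}$ satisfies $\Pi_t=0$ for all $t$ if and only if $\hat Z_t=Z_t$ almost surely for all $t$. Moreover,*
$$R_{[0,n]}(D,0,0)=\frac1{n+1}\sum_{t=0}^n\inf I(X_t;\hat X_t|Z_{t-1}), \tag{4}$$
*where the $t$-th infimum is over kernels $Q_{\hat X_t|X_t,Z_{t-1}}$ with $P_{\hat X_t|Z_{t-1}}=Z_{t-1}$, $\hat Z_t=Z_t$ almost surely, and MSE at most $D$. For $D=\infty$, this infimum is $H(Z_t|Z_{t-1})$, which is infinite unless $Z_t$ is conditionally discrete.*

*Proof.* Joint realism gives $\Pi_0=0$ and $P_{\hat X_{t+1}|\hat X^t}=\hat Z_t$. Causality gives $P_{X_{t+1}|\hat X^t}=\mathbb E[Z_t|\hat X^t]$. Hence $\Pi_{t+1}=0$ if and only if $\hat Z_t(B)=\mathbb E[Z_t(B)|\hat X^t]$ for every Borel set $B$. This holds when $\hat Z_t=Z_t$. Conversely, if it holds, then
$$\mathbb E\big(Z_t(B)-\hat Z_t(B)\big)^2=\mathbb E Z_t(B)^2-\mathbb E\hat Z_t(B)^2=0,$$
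because $\hat X_t\overset d=X_t$. A countable determining class of sets $B$ gives $\hat Z_t=Z_t$.

**Converse.** For a feasible $Q$, the state $Z_{t-1}$ is a function of $\hat X_{t-1}$, and $X_t$ is independent of $\hat X^{t-1}$ given $Z_{t-1}$. Therefore
$$I(X^t;\hat X_t|\hat X^{t-1})\ge I(X_t;\hat X_t|\hat X^{t-1})=I(X_t;\hat X^t|Z_{t-1})\ge I(X_t;\hat X_t|Z_{t-1}).$$
The induced kernel $P_{\hat X_t|X_t,Z_{t-1}}$ is admissible in (4).

**Achievability.** Apply admissible kernels to $(X_t,\hat Z_{t-1})$. By induction, $\hat Z_{t-1}=Z_{t-1}$, and both $X_t$ and $\hat X_t$ have law $Z_{t-1}$ given $\hat X^{t-1}$. Both realism conditions follow, and the inequalities above become equalities.

Finally, $\hat Z_t=Z_t$ implies $I(X_t;\hat X_t|Z_{t-1})\ge H(Z_t|Z_{t-1})$. Drawing $\hat X_t$ from $P_{X_t|Z_{t-1},Z_t}$ attains this bound. ∎

**Remark 2 (Relation to existing results).** If distinct frames have distinct transition laws, Theorem 1 forces $\hat X_t=X_t$ for all $t<n$, however weak the memory is. The theorem also covers PLF-SA, whose perfect-realism condition is the same. In [9], the predictive state is chosen as the fidelity target, whereas here its preservation is a consequence of realism. A related rigidity result for static restoration is [10, Theorem 3.1], where realism and measurement consistency force posterior sampling.

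## IV. Case Study: Stationary Autoregressive Sources

Consider the stationary source
$$X_{t+1}=AX_t+W_t, \tag{5}$$
where $A$ has spectral radius below one and the $W_t$ are i.i.d. with mean zero and covariance $\Sigma_W\succ0$. In the scalar case we write $A=\alpha$ and $\Sigma_W=\sigma^2$, assume $0<|\alpha|<1$, and set $\sigma_X^2=\sigma^2/(1-\alpha^2)$. For random vectors, $\langle a,b\rangle=\mathbb E\,a^{\mathsf T}b$ and $\|a\|^2=\langle a,a\rangle$.

The next proposition lets our converses cover nonstationary and non-Gaussian reconstructions.

**Proposition 1 (Stationary second-order limit).** *For the source (5), let $Q_n$ satisfy (1) and (2) for infinitely many $n$. Along a subsequence, there are zero-mean jointly stationary processes $x,\hat x,u,y$ on $\mathbb Z$ such that:*

*(a) $x$ and $y$ have the autocovariance of the source, and $\|u_0\|=\|x_0\|$;*

*(b) $x_1-Ax_0$ and $u_1-x_1$ are uncorrelated with $\hat x_k$ for all $k\le0$;*

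*(c) $\|x_0-\hat x_0\|^2\le D$, $\|u_0-\hat x_0\|^2\le P$ and $\|y_0-\hat x_0\|^2\le J$;*

*(d) for fixed matrices $B,C_0,\dots,C_m$, and with $\hat X_t=0$ for $t<0$,*
$$\limsup_n\frac1{n+1}\sum_{t=0}^n\Big\|BX_t-\sum_kC_k\hat X_{t-k}\Big\|^2\le\Big\|Bx_0-\sum_kC_k\hat x_{-k}\Big\|^2.$$

*Proof.* Let $U_t$ attain (3), and let $Y^n\overset d=X^n$ be optimally coupled to $\hat X^n$. Stack $V_t=(X_t,\hat X_t,U_t,Y_t)$ for $0\le t\le n$, and put $V_t=0$ otherwise. The matrix sequences
$$K_n(k)=\frac1{n+1}\sum_{t\in\mathbb Z}\mathbb E[V_{t+k}V_t^{\mathsf T}]$$
are positive semidefinite, and they are uniformly bounded by (2). A diagonal subsequence converges pointwise to the autocovariance of a stationary Gaussian process $(x,\hat x,u,y)$. Properties (a), (c) and (d) follow from the definition of $K_n$.

For (b), fix $k\le0$. By (3), $\mathbb E[(U_{t+1}-X_{t+1})\hat X_{t+k}^{\mathsf T}]=0$ for all $t$. By causality, $\mathbb E[(X_{t+1}-AX_t)\hat X_{t+k}^{\mathsf T}]=0$ for all $t\ne n$. The term $t=n$ is $O(\sqrt n)$ and vanishes after division by $n+1$. ∎

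**Scalar Gaussian spectral parametrization.** Let the source be scalar and Gaussian, with spectrum $S(\omega)=\sigma^2/|1-\alpha e^{i\omega}|^2$. We write $\int$ for $\frac1{2\pi}\int_{-\pi}^{\pi}d\omega$. For a filtering error variance $\delta\in(0,\sigma_X^2]$, put
$$\lambda=\alpha^2\delta+\sigma^2,\quad s=\sqrt{\lambda-\delta},\qquad\text{so that}\quad \sigma_X^2=\delta+\frac{s^2}{1-\alpha^2}=\lambda+\frac{\alpha^2s^2}{1-\alpha^2}. \tag{6}$$
Let $\Phi$ be the cone of even nonnegative functions in $L^2$. An element $\phi$ represents the square root of the reconstruction spectrum. Define
$$g_0(\phi)=\exp\int\ln\phi,\qquad g_\alpha(\phi)=\exp\int\frac{S}{\sigma_X^2}\ln\phi,$$
and let $\mathbf F(\delta,\phi)=(F_1,F_2,F_3)$, where
$$F_1=\sigma_X^2+\int\phi^2-2sg_\alpha,\qquad F_2=F_1-2(\sqrt\lambda-s)g_0,\qquad F_3=\int(\phi-\sqrt S)^2 .$$

Let $H^2$ be the Hardy space of series $G(z)=\sum_{k\ge0}G_kz^k$ with real square-summable coefficients, with norm $\|G\|^2=\int|G|^2$. The weight $S/\sigma_X^2$ is the Poisson kernel at $\alpha$, so the following standard facts apply [11]. Every $G\in H^2$ satisfies
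$$|G(0)|\le g_0(|G|),\qquad|G(\alpha)|\le g_\alpha(|G|). \tag{7}$$
If $\ln\phi$ is integrable, there is an outer $G$ with $|G|=\phi$, $G(0)=g_0(\phi)$ and $G(\alpha)=g_\alpha(\phi)$. Otherwise $g_0(\phi)=g_\alpha(\phi)=0$.

For $\beta=\pm s$, define the triple $\mathbf v_\beta(G)$ by
$$\begin{aligned}
v_1&=\sigma_X^2+\|G\|^2-2\beta G(\alpha),\\
v_2&=\sigma_X^2+\|G\|^2-2\sqrt\lambda\,G(0)-2\beta\,[G(\alpha)-G(0)],\\
v_3&=\textstyle\int(|G|-\sqrt S)^2 .
\end{aligned}$$
For the outer function above, $\mathbf v_s(G)=\mathbf F(\delta,\phi)$. Triples are compared coordinatewise. The next proposition identifies the optimal spectra and shows that the negative sign of $\beta$ never helps.

**Proposition 2 (Optimal spectra).** *Fix $\delta$. Let $\mathbf v=\mathbf F(\delta,\phi)$ for some $\phi\in\Phi$, or let $\mathbf v=\mathbf v_{-s}(G)$ for some $G\in H^2$ with $G(0)\ge0$. Then $\mathbf F(\delta,\phi^\star)\le\mathbf v$ for some*
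$$\phi^\star=a\sqrt S+\sqrt{bS+c},\qquad a,b,c\ge0. \tag{8}$$

*Proof.* The weighted geometric means $g_0$ and $g_\alpha$ are infima of continuous linear functionals, so they are concave and upper semicontinuous. Thus $\max_i(F_i-v_i)$ is convex, lower semicontinuous and coercive on $\Phi$. It attains its minimum $\tau$ at some $\phi^\star$. We show that $\phi^\star$ has the form (8) and that $\tau\le0$.

By convex separation, there is a probability vector $\mu$ such that $\phi^\star$ minimizes $L=\sum_i\mu_iF_i$ and $\tau=L(\phi^\star)-\mu\cdot\mathbf v$. Explicitly,
$$L(\phi)=\sigma_X^2+\int\phi^2-2\mu_3\int\phi\sqrt S-2c_0g_0(\phi)-2c_1g_\alpha(\phi),$$
with $c_0=\mu_2(\sqrt\lambda-s)\ge0$ and $c_1=(\mu_1+\mu_2)s\ge0$.

If $c_0=c_1=0$, then $\phi^\star=\mu_3\sqrt S$. Otherwise the geometric means of $\phi^\star$ are positive. Indeed, $L\ge(1-\mu_3^2)\sigma_X^2$ when they vanish, and $\mu_3\sqrt S+\eta$ does better for small $\eta>0$. Differentiating $L(\phi^\star e^{\eta\psi})$ at $\eta=0$, for bounded even $\psi$, gives
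$$\phi^{\star2}-\mu_3\sqrt S\,\phi^\star=c_0g_0(\phi^\star)+c_1g_\alpha(\phi^\star)S/\sigma_X^2>0. \tag{9}$$
The positive root of this quadratic has the form (8). If $\mathbf v=\mathbf F(\delta,\phi)$, then $\tau\le0$ and we are done.

Now let $\mathbf v=\mathbf v_{-s}(G)$. We need $\mu\cdot\mathbf v\ge L(\phi^\star)$. Set
$$\ell_\pm(G)=\mu_2\sqrt\lambda\,G(0)\pm s\big[(\mu_1+\mu_2)G(\alpha)-\mu_2G(0)\big].$$
Then $\ell_+(G)=c_0G(0)+c_1G(\alpha)$ and
$$\mu\cdot\mathbf v=\sigma_X^2+\int|G|^2-2\mu_3\int|G|\sqrt S-2\ell_-(G).$$
If $c_1=0$, then $\ell_-=\ell_+$, and (7) gives $\mu\cdot\mathbf v\ge L(|G|)\ge L(\phi^\star)$.

Suppose $c_1>0$, and put $w=1-\mu_3\sqrt S/\phi^\star$. By (8) and (9), $w$ is continuous, takes values in $(0,1]$, and is a nonincreasing function of $S$. Let $\Omega$ be the outer function with $|\Omega|^2=w$. Chebyshev's covariance inequality gives $\int(S/\sigma_X^2)\ln w\le\int\ln w$, that is, $0<\Omega(\alpha)\le\Omega(0)$. Define
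$$\tilde G=2G(0)\Omega(0)/\Omega-G\in H^2.$$
The coefficients of $\Omega\tilde G$ and $\Omega G$ agree up to sign, so $\int w|\tilde G|^2=\int w|G|^2$. Also $\tilde G(0)=G(0)$ and $\tilde G(\alpha)+G(\alpha)\ge2G(0)$, so $\ell_-(G)\le\ell_+(\tilde G)$. Applying (7), the arithmetic–geometric mean inequality to $|\tilde G|/\phi^\star$, and (9), we obtain
$$\ell_+(\tilde G)\le c_0g_0(|\tilde G|)+c_1g_\alpha(|\tilde G|)\le\int w\phi^\star|\tilde G|.$$
Since $2\mu_3|G|\sqrt S\le(1-w)(|G|^2+\phi^{\star2})$,
$$\mu\cdot\mathbf v\ge\sigma_X^2-\int(1-w)\phi^{\star2}+\int w\big(|\tilde G|^2-2\phi^\star|\tilde G|\big)\ge\sigma_X^2-\int\phi^{\star2}.$$
Integrating (9) shows that the right side equals $L(\phi^\star)$. ∎

**Theorem 2 (Scalar Gaussian characterization).** *For the stationary scalar Gauss–Markov source, $R(D,P,J)\triangleq\lim_nR_{[0,n]}(D,P,J)$ exists in $[0,\infty]$, and*
$$R(D,P,J)=\inf\Big\{\tfrac12\log_2\tfrac\lambda\delta:\ \delta\in(0,\sigma_X^2],\ \phi\in\Phi,\ \mathbf F(\delta,\phi)\le(D,P,J)\Big\}. \tag{10}$$
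*The infimum is unchanged when $\phi$ is restricted to the family (8).*

*Proof.* The last claim follows from Proposition 2.

**Converse.** Let $\bar\delta_n$ be the time average of $\mathbb E\operatorname{var}(X_t|\hat X^t)$. We use the classical bound [12], [13]
$$\frac{I(X^n;\hat X^n)}{n+1}\ge\frac1{n+1}\sum_{t=0}^n\big[h(X_{t+1}|\hat X^t)-h(X_t|\hat X^t)\big]\ge\frac12\log_2\Big(\alpha^2+\frac{\sigma^2}{\bar\delta_n}\Big). \tag{11}$$
The first step uses $h(X_0)\ge h(X_{n+1}|\hat X^n)$. The second uses the conditional entropy-power inequality, the Gaussian maximum-entropy bound and Jensen's inequality.

Suppose $\underline R=\liminf_nR_{[0,n]}$ is finite, and apply Proposition 1 to feasible $Q_n$ whose rates tend to $\underline R$. Let $\mathcal H_t$ be the closed span of $\{\hat x_k:k\le t\}$, let $\mathcal H_{-\infty}=\bigcap_t\mathcal H_t$, and let $\delta$ be the squared distance from $x_0$ to $\mathcal H_0$. Property (d) gives $\limsup\bar\delta_n\le\delta$. By (11), $\delta>0$ and $\underline R\ge\frac12\log_2(\lambda/\delta)$. It remains to find $\phi$ with $\mathbf F(\delta,\phi)\le(D,P,J)$.

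Let $f$ be the density of the absolutely continuous part of the spectral measure of $\hat x$. Then $\|\hat x_0\|^2\ge\int f$. The joint spectral measure of $(y,\hat x)$ is positive semidefinite, so $\langle y_0,\hat x_0\rangle\le\int\sqrt{fS}$, as in [14]. Hence $J\ge\int(\sqrt f-\sqrt S)^2$.

By (b), $x_0-\alpha^kx_{-k}\perp\mathcal H_{-k}$ for $k\ge1$, and $u_0-x_0\perp\mathcal H_{-1}$. Letting $k\to\infty$ shows that $x_0$ and $u_0$ are orthogonal to $\mathcal H_{-\infty}$.

We now apply the Wold–Kolmogorov decomposition [15]. If $\ln f$ is not integrable, then $\mathcal H_0=\mathcal H_{-\infty}$. In that case $\langle x_0,\hat x_0\rangle=\langle u_0,\hat x_0\rangle=0$, and $\phi=\sqrt f$ suffices.

Otherwise, $\hat x_t$ is the sum of $\sum_kG_k\xi_{t-k}$ and an element of $\mathcal H_{-\infty}$. Here $G$ is outer with $|G|^2=f$ and $G(0)>0$, and $\{\xi_k:k\le t\}$ is an orthonormal basis of $\mathcal H_t\ominus\mathcal H_{-\infty}$. Put $\beta=\langle x_0,\xi_0\rangle$. The orthogonality relations give
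$$\langle x_0,\xi_{-k}\rangle=\langle u_0,\xi_{-k}\rangle=\alpha^k\beta,\qquad k\ge1.$$
Thus $\delta=\sigma_X^2-\beta^2/(1-\alpha^2)$, and $\beta=\pm s$ by (6). Bessel's inequality and (6) give $\langle u_0,\xi_0\rangle\le\sqrt\lambda$. Consequently,
$$\langle x_0,\hat x_0\rangle=\beta G(\alpha),\qquad\langle u_0,\hat x_0\rangle\le\sqrt\lambda\,G(0)+\beta[G(\alpha)-G(0)].$$
By (c), $\mathbf v_\beta(G)\le(D,P,J)$. Take $\phi=|G|$ if $\beta=s$, and apply Proposition 2 if $\beta=-s$.

**Achievability.** We show that $\mathbf v_s(G)$ is achievable at rate $\frac12\log_2(\lambda/\delta)$ for every $G\in H^2$. This suffices, since a function (8) is either zero or the modulus of an outer function.

Extend the source to $\mathbb Z$, and let $O_t=\sqrt{1/\delta-1/\lambda}\,X_t+N_t$, with independent standard Gaussian $N_t$. The steady-state Kalman filter for these observations has prediction error variance $\lambda$ and filtering error variance $\delta$. Its normalized innovations $\xi_t$ are i.i.d. standard Gaussian, and $\mathbb E[X_t|\xi_{\le t}]=s\sum_{k\ge0}\alpha^k\xi_{t-k}$. Set
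$$\hat X_t=\sum_{k\ge0}G_k\xi_{t-k},\qquad U_t=\sqrt\lambda\,\xi_t+s\sum_{k\ge1}\alpha^k\xi_{t-k}.$$
The pair $(X^t,\hat X^t)$ is independent of $W_t,W_{t+1},\dots$, so the restriction to $[0,n]$ is causal. The MSE is $v_1$. Given $\xi_{<t}$, the variables $U_t$ and $X_t$ have the same Gaussian law, so (3) gives $\Pi_t\le\|U_t-\hat X_t\|^2=v_2$.

Next, pass $\xi$ through the two-sided filter $\sqrt S\,G/|G|$, or $\sqrt S$ if $G=0$. The output has the law of the source and is at mean-square distance $v_3$ from $\hat X$, which bounds the left side of (2). Finally,
$$I(X^n;\hat X^n)\le I(X^n;O_{\le n})=\tfrac12\log_2\tfrac{\sigma_X^2}\lambda+\tfrac{n+1}2\log_2\tfrac\lambda\delta .$$
Dividing by $n+1$ completes the proof. ∎

Two filters play a special role:
$$G^{\rm J}(z)=\frac\sigma{1-\alpha z},\qquad G^{\rm C}(z)=\sqrt\lambda+\frac{s\alpha z}{1-\alpha z}.$$
The first rescales the Kalman innovations to restore the source dynamics, as the perceptual Kalman filter of [4] does. The second is the steady state of the perfect-realism realization in [1]. Both are outer, and (6) shows that $\mathbf v_s(G)$ has
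$$v_1=\delta+\Big\|G-\frac s{1-\alpha z}\Big\|^2,\qquad v_2=\|G-G^{\rm C}\|^2. \tag{12}$$

**Corollary 1 (Perfect-realism solutions).** *Consider the source of Theorem 2.*

*(i) With $\theta_0=\arcsin|\alpha|$,*
$$R(D,P,0)=-\frac12\log_2\Big(1-\frac{\tan^2\theta^\star}{\tan^2\theta_0}\Big),$$
*where*
$$\theta^\star=\max\Big\{\arcsin\Big[|\alpha|\Big(1-\frac D{2\sigma_X^2}\Big)_+\Big],\ \theta_0-2\arcsin\min\Big(1,\frac{\sqrt P}{2\sigma_X}\Big)\Big\}.$$

*(ii) Let $S_d=(1-d/(2\sigma_X^2))S+d/2$, and let $d_J$ be the largest $d\in[0,2\sigma_X^2]$ with $\int(\sqrt{S_d}-\sqrt S)^2\le J$. For $J>0$, we have $R(D,0,J)=\frac12\log_2(\lambda/\delta)$, where $\delta$ is the unique solution of*
$$2\sqrt\lambda(\sqrt\lambda-s)=\min\{D,d_J\}.$$

*Proof.* (i) The condition $F_3=0$ forces $\phi=|G^{\rm J}|$. By (6), we can write $\sqrt\lambda=\sigma_X\cos\theta$ and $s\tan\theta_0=\sigma_X\sin\theta$, with $\theta\in[0,\theta_0)$. Substitution gives
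$$F_1=2\sigma_X^2\Big(1-\frac{\sin\theta}{\sin\theta_0}\Big),\qquad F_2=4\sigma_X^2\sin^2\frac{\theta_0-\theta}2,\qquad\frac\delta\lambda=1-\frac{\tan^2\theta}{\tan^2\theta_0}.$$
The rate increases with $\theta$, so the smallest feasible angle is optimal.

(ii) If $\ln\phi$ is not integrable, then $F_2\ge\sigma_X^2$. Hence, by (12), $F_2=0$ holds exactly when $\phi=|G^{\rm C}|$. In that case $F_1=d\triangleq2\lambda(1-\sqrt{1-\delta/\lambda})$, which increases continuously from $0$ to $2\sigma_X^2$ with $\delta$. Expanding $|G^{\rm C}|^2$ and using $\sigma^2=(1-\alpha^2)\lambda+\alpha^2s^2$ gives $|G^{\rm C}|^2=S_d$. The resulting $F_3$ is convex and nonnegative in $d$ and vanishes at $d=0$, so it is nondecreasing. The largest feasible $d$ is optimal. ∎

The white component of $S_d$ cannot be avoided by another design. If all $\Pi_t$ vanish and every frame has MSE $d$, then $\mathbb E\hat X_t^2=\sigma_X^2$ and, for $k\ge1$,
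$$\mathbb E[\hat X_t\hat X_{t-k}]=\mathbb E[X_t\hat X_{t-k}]=\alpha^k(\sigma_X^2-d/2).$$

Corollary 1 also ranks the two criteria. At rate $\frac12\log_2(\lambda/\delta)$, the least MSE is $2\delta/(1+s/\sigma)$ under perfect joint realism alone. Under perfect conditional realism alone it is $2\delta/(1+s/\sqrt\lambda)$. Since $\lambda>\sigma^2$, joint realism gives strictly lower long-horizon distortion at every finite positive rate. This contrasts with the short-horizon comparison in [5], where the first frame is coded at a very low rate.

**Numerical example.** Take $\alpha=0.9$, $\sigma_X^2=1$ and a rate of $1/4$ bit per frame. The least MSE is $0.314$ with no perception constraint, $0.344$ with $J=0$, and $0.408$ with $P=0$. When $J=0$, the least achievable $P$ is $0.077$.

Next, we give a quantitative form of Theorem 1.

**Theorem 3 (Perception bounds distortion).** *Consider the scalar source (5) with $0<|\alpha|<1$, and let $\epsilon=\sqrt P+\sqrt{2J}$.*

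*(i) For any noise law of variance $\sigma^2$, every sequence of causal $Q_n$ meeting the perception levels $P$ and $J$ satisfies*
$$\limsup_n\frac1{n+1}\sum_{t=0}^n\mathbb E(X_t-\hat X_t)^2\le\frac{2\epsilon(\sigma+\epsilon)}{|\alpha|}.$$

*(ii) For Gaussian noise, as $\epsilon\downarrow0$ and uniformly in $D\in(0,\infty]$,*
$$R(D,P,J)=\frac12\log_2\frac{\sigma^2}{\min\{D,\ 2\sigma\epsilon/|\alpha|\}}+o(1).$$

*Proof.* (i) Apply Proposition 1 along a subsequence attaining the limit superior. By (d), it suffices to bound $d=\|x_0-\hat x_0\|^2$. We evaluate $\Gamma=\langle\hat x_0,\alpha\hat x_0-\hat x_1\rangle$ in two ways.

First, let $e=u_1-\hat x_1$. Properties (a) and (b) give
$$\begin{aligned}
\langle\hat x_0,\hat x_1\rangle&=\alpha\langle\hat x_0,x_0\rangle-\langle\hat x_0,e\rangle,\\
2\langle\hat x_0,x_0\rangle&=\|\hat x_0\|^2+\sigma_X^2-d,\\
\sigma_X^2&=\|\hat x_0\|^2+2\langle\hat x_1,e\rangle+\|e\|^2 .
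\end{aligned}$$
Combining these identities,
$$\Gamma=\tfrac\alpha2\big(d-\|e\|^2\big)+\langle\hat x_0-\alpha\hat x_1,e\rangle. \tag{13}$$

Second, let $\zeta=\hat x-y$. Stationarity and $\langle y_0,\alpha y_0-y_1\rangle=0$ give
$$\Gamma=\langle\zeta_0,2\alpha y_0-y_1-y_{-1}\rangle+\langle\zeta_0,\alpha\zeta_0-\zeta_1\rangle.$$
We have $\|2\alpha y_0-y_1-y_{-1}\|^2=2\sigma^2$ and $\|y_0-\alpha y_1\|=\sigma$. Therefore $|\Gamma|\le\sigma\sqrt{2J}+2J$ and $\|\hat x_0-\alpha\hat x_1\|\le\sigma+2\sqrt J$. Substituting in (13), with $\|e\|^2\le P$,
$$|\alpha|d\le2\sigma\epsilon+P+4J+4\sqrt{PJ}\le2\sigma\epsilon+2\epsilon^2 .$$

(ii) The lower bound follows from (i) and (11). For the upper bound, take
$$G=G^{\rm J}+\tau(G^{\rm C}-G^{\rm J}),\qquad\tau=\sqrt{2J}/\epsilon\in[0,1].$$
As $\delta\to0$, uniformly on the unit circle,
$$G^{\rm C}-G^{\rm J}=\frac{\alpha\delta}{2\sigma}\,\frac{\alpha-z}{1-\alpha z}+O(\delta^2).$$
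The leading term has constant modulus $\kappa=|\alpha|\delta/(2\sigma)$. Linearizing the modulus gives
$$|G|-\sqrt S=\tau\Big[\frac{\alpha\delta}{2\sigma}\,\frac{\alpha-\cos\omega}{|1-\alpha e^{i\omega}|}+O(\delta^2)\Big].$$
Since $\int(\alpha-\cos\omega)^2/|1-\alpha e^{i\omega}|^2=\frac12$, these expansions and (12) yield, uniformly in $\tau$,
$$\mathbf v_s(G)=\big(\delta,\ (1-\tau)^2\kappa^2,\ \tfrac12\tau^2\kappa^2\big)\,(1+O(\delta)).$$
Fix $\eta\in(0,1)$ and choose $\delta=(1-\eta)\min\{D,2\sigma\epsilon/|\alpha|\}$. Then $\kappa\le(1-\eta)\epsilon$, so $\mathbf v_s(G)\le(D,P,J)$ for small $\epsilon$. By the achievability proof of Theorem 2, $R\le\frac12\log_2(\lambda/\delta)$, where $\lambda\to\sigma^2$. Letting $\eta\downarrow0$ proves the claim. ∎

For vector sources, the predictive state is equivalent to $AX_t$. Its dimension determines how fast the rate diverges.

**Theorem 4 (Vector sources).** *Let the source (5) be Gaussian, with $\operatorname{rank}A=r\ge1$. As $P+J\downarrow0$, the limit inferior and limit superior in $n$ of $R_{[0,n]}(\infty,P,J)$ both equal*
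$$\frac r4\log_2\frac1{P+J}+O(1),$$
*with a constant that depends only on $A$ and $\Sigma_W$.*

*Proof.* **Converse.** Put $\epsilon=\sqrt{P+J}$, and apply Proposition 1 to feasible $Q_n$ whose rates tend to the limit inferior. Properties (a)–(c) give
$$\langle A\hat x_0,Ax_0\rangle=\langle A\hat x_0,u_1\rangle=\langle Ay_0,y_1\rangle+O(\epsilon)=\|Ax_0\|^2+O(\epsilon).$$
They also give $\|A\hat x_0\|^2=\|Ax_0\|^2+O(\epsilon)$. Hence $\|A(x_0-\hat x_0)\|^2=O(\epsilon)$. The same bound holds with $A$ replaced by an $r\times p$ matrix $B$ whose rows form a basis of the row space of $A$. Moreover,
$$I(X^t;\hat X_t|\hat X^{t-1})\ge I(BX_t;\hat X_t|\hat X^{t-1})\ge h(BW_0)-\frac r2\log_2\Big(\frac{2\pi e}r\|B(X_t-\hat X_t)\|^2\Big).$$
Averaging over $t$ and using Jensen's inequality and (d) gives the lower bound.

**Achievability.** Extend the source to $\mathbb Z$, and split $W_t$ into the independent parts $W_t'=\mathbb E[W_t|AW_t]$ and $W_t''\in\ker A$. Let $\tilde W$ be an independent copy of the noise process, split in the same way. For $\eta\in(0,1)$, define
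$$V_t=\sqrt{1-\eta}\,W_t'+\sqrt\eta\,\tilde W_t'+\tilde W_t'',\qquad Y_t=\sum_{k\ge0}A^kV_{t-1-k}.$$
Then $Y$ has the law of the source, and $I(W_t;V_t)=\frac r2\log_2\frac1\eta$. Given $V_t$, the vector $AW_t$ has law $\mathcal N(\sqrt{1-\eta}\,AV_t,\eta A\Sigma_WA^{\mathsf T})$. Consequently, given $V_{\le t-2}$,
$$X_t\sim\mathcal N\big(\sqrt{1-\eta}\,AY_{t-1},\,\Lambda\big),\qquad\Lambda=\Sigma_W+\eta A\Sigma_XA^{\mathsf T},$$
where $\Sigma_X$ is the source covariance. The vector
$$U_t=\sqrt{1-\eta}\,AY_{t-1}+\Lambda^{1/2}\Sigma_W^{-1/2}V_{t-1}$$
has the same conditional law. Since $\Sigma_W\succ0$, we have $\|U_t-Y_t\|^2\le C\eta^2$ for a constant $C$.

By (3), the choice $\hat X=Y$ achieves the perception levels $(C\eta^2,0)$, and $\hat X=U$ achieves $(0,C\eta^2)$. Both choices are causal, and both satisfy
$$I(X^n;\hat X^n)\le I(X_0;V_{\le-1})+\frac{nr}2\log_2\frac1\eta .$$
The first term is finite because $\operatorname{cov}(X_0|V_{\le-1})\succeq\eta\Sigma_W$. Taking $C\eta^2=\max\{P,J\}$ and the corresponding choice of $\hat X$ completes the proof. ∎

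**Remark 3 (Special cases).** **(i)** If $J\ge D$, then (12) shows that $G$ can be taken on the segment from $s/(1-\alpha z)$ to $G^{\rm C}$. Theorem 2 then gives the steady state of [1, Theorem 2]. **(ii)** If also $P\ge D$, it gives the classical nonanticipative rate $\frac12\log_2(\alpha^2+\sigma^2/D)$ for $D\le\sigma_X^2$ [12], [13]. **(iii)** By Remark 1, the factor $r/4$ in Theorem 4 also holds for the operational one-shot rate with common randomness.

## V. Conclusion

We studied sequential compression under conditional and joint perception constraints imposed together. For first-order Markov sources, perfect realism in both senses forces lossless reproduction of the predictive state. For stationary scalar Gauss–Markov sources, we obtained the long-horizon NRDPF, its optimal spectra and its exact high-rate behavior. For stationary vector Gauss–Markov sources with nonsingular noise, we obtained the pre-logarithmic factor. The full vector tradeoff and the effect of limited common randomness remain open.
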